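# Coupling thinned Gibbs chains: a threshold at half the mixing time for Hebbian Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased Markov chain Monte Carlo requires two coupled chains to meet exactly. A kernel $P$ that is hard to couple can be replaced by $P^r$, which admits more couplings. We determine how much this helps for the two-block Gibbs sampler of a bipartite Ising model. The model has $d$ spins per block, a fixed inverse temperature $\beta\in(0,1)$, and Hebbian interactions built from $p$ Gaussian patterns, with $d/\log d\ll p\ll d$. The sampler mixes in $T\sim\log d/(4\log(1/\beta))$ sweeps. Suppose that $r\sim\theta T$. If $0<\theta<1/2$, the smallest expected meeting time over all couplings of $P^r$ is $\exp(d^{1-2\theta+o(1)})$. Above $1/2$ there is a sequence of thresholds $1,2/3,4/7,8/15,\ldots$, and strictly between consecutive thresholds the optimal meeting time converges in probability to an explicit integer. The upper bounds use an optimal transport coupling, which we do not claim can be sampled efficiently.

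## 1 Introduction

Couplings can remove the burn-in bias of Markov chain Monte Carlo (MCMC) estimators. In the method of Jacob, O'Leary and Atchadé (2020), which builds on Glynn and Rhee (2014), two copies of a chain run until they coincide, and the meeting time governs the cost. Those authors expect that their couplings can be improved. They also note that their method allows thinning, by repeated calls to the coupled kernel.

Repeating a coupling does not make chains meet in fewer sweeps. However, the method accepts any coupling of the thinned kernel $P^r$, including couplings that plan $r$ sweeps jointly. Once $r$ is well past the mixing time, a maximal coupling of $P^r$ succeeds at once. This raises the question of what the best coupling achieves for smaller $r$.

In this article we answer that question for a family of Gibbs samplers on binary spins. The targets are bipartite Ising models at fixed inverse temperature $\beta<1$, whose interaction matrices satisfy Assumptions 2.1–2.3 below. Hebbian matrices with $p$ Gaussian patterns qualify, with probability tending to one, when $d/\log d\ll p\ll d$. With $T$ the mixing time and $r\sim\theta T$, the optimal number of coupled transitions behaves as follows as $d\to\infty$.

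| Thinning ratio | Coupled transitions until meeting |
|---|---|
| $\theta>1$ | $1$ |
| $2/3<\theta<1$ | $2$ |
| $4/7<\theta<2/3$ | $3$ |
| $\frac{2^{n-1}}{2^n-1}<\theta<\frac{2^{n-2}}{2^{n-1}-1}$ | $n$ |
| $0<\theta<1/2$ | $\exp(d^{1-2\theta+o(1)})$ |

For instance, at $\theta=0.4$ the thinned chain mixes in three iterations, yet every coupling of it needs $\exp(d^{0.2-o(1)})$ iterations to meet. The lower bounds hold for all initial distributions and place no limit on the computation spent on the coupling.

The closest earlier result is that of Kumar and Ramesh (2001). They exhibit graphs on which the Jerrum–Sinclair chain for matchings mixes rapidly while every step-by-step coupling takes exponential time. Like them, we show that two nearby chains are pushed apart under any coupling. Coupling several steps jointly is an established way to improve on step-by-step couplings (Czumaj et al., 1999; Hayes and Vigoda, 2003). Our contribution is to determine, with matching bounds, how many steps must be coupled jointly and what is lost by coupling fewer. We are not aware of an earlier result of this kind for a Gibbs sampler.

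The failure of particular couplings of spin systems is known in physics as damage spreading (Derrida, 1989; Bernard et al., 2010). Taniguchi et al. (2023) observe exponential meeting times for the coupling of restricted Boltzmann machines due to Qiu et al. (2020). Péron and Budzynski (2026) report apparently superpolynomial meeting times in the Sherrington–Kirkpatrick model, and suggest looking at non-Markovian couplings. For Gaussian targets, in contrast, Ceriani et al. (2024) couple blocked Gibbs samplers within logarithmic factors of the relaxation time, without thinning.

Section 2 describes the sampler and the couplings under consideration. Section 3 states the results and their consequences for unbiased estimation. Section 4 verifies the assumptions for Hebbian interactions, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Coupled chains for a thinned Gibbs sampler

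### 2.1 Target and sampler

Let $\mathcal X=\{-1,1\}^d$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, and $v_S$ for the restriction of a vector $v$ to the coordinates in $S$. The proportion of coordinates at which $x,y\in\mathcal X$ disagree is
$$D(x,y)=|x-y|^2/(4d).$$

Fix $\beta\in(0,1)$ and a symmetric $d\times d$ matrix $J$. The bipartite Ising model gives $(x,z)\in\mathcal X^2$ a probability proportional to $\exp(\beta\,x\cdot Jz)$. For $u\in\mathbb R^d$, let $Q_u$ be the product distribution on $\mathcal X$ with means $\tanh u_i$. Each block given the other follows the kernel
$$K(x,\cdot)=Q_{\beta Jx}.$$
A sweep of the Gibbs sampler updates $z$ and then $x$. Its $x$-component is a Markov chain with kernel $P=K^2$. Both $K$ and $P$ are reversible for $\pi(x)\propto\prod_i\cosh(\beta(Jx)_i)$.

We use three assumptions, with parameters $\varepsilon>0$ and $\kappa\in(0,1]$.

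**Assumption 2.1.** The operator norm of $J$ is at most $1$, and every column of $J$ has norm at most $\varepsilon$.

**Assumption 2.2.** The nonzero eigenvalues of $J$ lie in $[1-\varepsilon,1]$. For every $v$ in the range $V$ of $J$ and every $S\subseteq\{1,\ldots,d\}$,
$$|v_S|\le\big(\varepsilon+4(|S|/d)^{1/4}\big)|v|.$$

**Assumption 2.3.** For all $v\in\{-1,0,1\}^d$, $|Jv|\ge\kappa|v|$.

The first assumption makes individual interactions weak, and is the only one needed for our upper bounds. The second says that $J$ is close to a projection on a space of spread-out vectors. The third ensures that every disagreement between two chains affects their next update. We take $\varepsilon\le\varepsilon_0$ small, but $\kappa$ may be much smaller than $\varepsilon$.

### 2.2 Couplings and meeting times

Fix $r\ge1$. We apply the construction of Jacob et al. (2020) to $P^r$. Draw $(X_0,Y_0)$ from any distribution, and then draw $X_1\sim P^r(X_0,\cdot)$. For $t\ge1$, draw $(X_{t+1},Y_t)$ from a coupling of $P^r(X_t,\cdot)$ and $P^r(Y_{t-1},\cdot)$. The meeting time and the number of coupled transitions needed to reach it are
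$$\tau=\inf\{t\ge1:X_t=Y_{t-1}\},\qquad N=\tau-1.$$

By a *coupling of $P^r$* we mean any such scheme. The coupling used at a given transition may depend on the whole past and on auxiliary variables, provided that its conditional marginals are as stated. Within a transition, the $r$ sweeps may be coupled in any way. The lower bounds therefore also apply to chains that record both blocks of spins.

Our upper bounds concern one particular coupled kernel $\bar P_\star$. Given $\mu=P^r(x,\cdot)$ and $\nu=P^r(y,\cdot)$, it places the common mass $\mu\wedge\nu$ on the diagonal and transports $(\mu-\nu)_+$ to $(\nu-\mu)_+$ at minimal cost for the metric $D$. It is a maximal coupling, and it keeps the chains together after they meet.

### 2.3 Origin of the thresholds

The following calculation is only a motivation. Put $\rho=\beta^{2r}$. If $\tanh$ were linear, the means of $P^r(x,\cdot)$ and $P^r(y,\cdot)$ would differ by a spread-out vector of norm about $\rho|x-y|$. A typical coordinate of that vector has size $\rho D(x,y)^{1/2}$. Two spins whose means differ by $a$ disagree with probability at least $a/2$. We thus expect the best coupling to act as
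$$D\longmapsto\rho D^{1/2}.$$
This map has the attracting fixed point $\rho^2$, so the chains cannot be brought arbitrarily close.

The overlap of the two distributions should be about $\exp(-d\rho^2D)$. Starting from $D\approx1$, the exponent at the $n$-th transition is $d\rho^{2/\theta_n}$, where
$$\theta_n=\frac1{2-2^{1-n}}=\frac{2^{n-1}}{2^n-1}.$$
Mixing requires $d\rho^2\ll1$. Meeting at the $n$-th transition requires $d\rho^{2/\theta_n}\ll1$, and $\theta_n$ decreases to $1/2$.

The main difficulty is that the linearization must hold over a number of sweeps of order $\log d$. It must also hold for every pair $(x,y)$, since the coupling influences which pairs are visited.

## 3 Properties of the meeting time

Set $\theta_0=\infty$ and
$$T=\frac{\log d}{4\log(1/\beta)}.$$
Our main result describes the mixing time and the optimal meeting time.

**Proposition 3.1.** *Fix $\beta\in(0,1)$. For each large $d$, let $J$ satisfy Assumptions 2.1–2.3, with $\varepsilon\to0$ and $\kappa=d^{-o(1)}$ as $d\to\infty$. Let $r/T\to\theta\in(0,\infty)$, and let the distribution of $(X_0,Y_0)$ be arbitrary.*

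*(i) If $\theta>1$, then $\max_x d_{\rm TV}(P^r(x,\cdot),\pi)\to0$. If $\theta<1$, then $\min_x d_{\rm TV}(P^r(x,\cdot),\pi)\to1$.*

*(ii) Let $\theta<1/2$ and $0<\gamma<1-2\theta$. Under any couplings of $P^r$,*
$$\mathbb P\big(N>\exp(d^{1-2\theta-\gamma})\big)\to1.$$
*Under $\bar P_\star$, $\mathbb E[N]\le\exp(d^{1-2\theta+\gamma})$ for all large $d$.*

*(iii) Let $\theta_n<\theta<\theta_{n-1}$ for some $n\ge1$. Under any couplings of $P^r$, $\mathbb P(N\ge n)\to1$. Under $\bar P_\star$, $\mathbb P(N=n)\to1$.*

We deduce this from bounds that hold for every $d$ and $r$. To state them, fix $0<\eta\le\beta(1-\beta)/4$ and define
$$\beta_\pm=\beta\pm\eta,\qquad\rho_+=\beta_+^{2r},\qquad\rho_-=\kappa\beta_-^{2r}.$$
The positive constants $\varepsilon_0$, $c$ and $C$ depend only on $\beta$ and $\eta$.

### 3.1 One coupled transition

The next two propositions justify the calculation of Section 2.3 in both directions.

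**Proposition 3.2.** *Under Assumption 2.1 with $\varepsilon\le\varepsilon_0$, for all $r\ge1$ and $x,y\in\mathcal X$, a draw $(X,Y)$ from $\bar P_\star((x,y),\cdot)$ satisfies*
$$\mathbb E[D(X,Y)]\le\rho_+D(x,y)^{1/2},\tag{3.1}$$
$$\mathbb P(X\ne Y)\le\big(d\rho_+^2D(x,y)\big)^{1/2},\tag{3.2}$$
$$\mathbb P(X=Y)\ge c\exp\big(-Cd\rho_+^2D(x,y)\big).\tag{3.3}$$
*Moreover, $d_{\rm TV}(P^r(x,\cdot),\pi)\le(d\rho_+^2)^{1/2}$.*

**Proposition 3.3.** *Under Assumptions 2.1–2.3 with $\varepsilon\le\varepsilon_0$, for all $r\ge1$ and $x,y\in\mathcal X$, every coupling $(X,Y)$ of $P^r(x,\cdot)$ and $P^r(y,\cdot)$ satisfies*
$$\mathbb P\big(D(X,Y)<c\rho_-D(x,y)^{1/2}\big)\le2\exp\big(-cd\rho_-^2D(x,y)\big).\tag{3.4}$$
*Moreover, $d_{\rm TV}(P^r(x,\cdot),\pi)\ge1-2\exp(-cd\rho_-^2)$.*

Proposition 3.3 needs a lower bound on a difference of means that itself decays like $\beta^t$. Adding up linearization errors directly loses that signal when $t$ is of order $\log d$. Instead, we join $K^t(x,\cdot)$ to $K^t(y,\cdot)$ by a path of distributions. At each update we add an external field that straightens the path and leaves its endpoints unchanged. The nonlinear part then contracts at a rate close to $\beta^2$, which is faster than the decay of the signal.

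### 3.2 Successive transitions

Iterating these estimates gives matching bounds on the meeting time.

**Proposition 3.4.** *Let $\varepsilon\le\varepsilon_0$, $r\ge1$ and $n\ge1$. Under Assumptions 2.1–2.3, every coupling of $P^r$ and every distribution of $(X_0,Y_0)$ give*
$$\mathbb P(N=0)\le e^{-cd},\qquad\mathbb P(N\le n)\le3n\exp\big(-cd\rho_-^{2/\theta_n}\big).\tag{3.5}$$
*Under Assumption 2.1, the kernel $\bar P_\star$ gives, from any value of $(X_1,Y_0)$,*
$$\mathbb P(N>n)\le\big(d\rho_+^{2/\theta_n}\big)^{1/2},\qquad\mathbb E[N]\le Cn\exp\big(Cd\rho_+^{2/\theta_n}\big).\tag{3.6}$$

The proof is unchanged if one chain starts several transitions ahead, as in Biswas et al. (2019), with $N$ still counting coupled transitions.

### 3.3 Consequences for unbiased estimation

Consider the setting of Proposition 3.1. The estimator $H_{k:m}$ of Jacob et al. (2020), with burn-in $k$ and length $m$, requires at least $N$ coupled transitions. Its bias correction vanishes when $N\le k$. The same article bounds the total variation distance to $\pi$ at iteration $k$ by $\min(1,\mathbb E[(N-k)_+])$.

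For $\theta<1/2$, no choice of coupling, initial distribution, $k$ or $m$ gives the estimator a polynomial cost. For large $d$, the total variation bound equals one for all $k\le\exp(d^{1-2\theta-\gamma})$. Yet the thinned chain has mixed after $\lfloor1/\theta\rfloor+1$ iterations.

For $\theta_n<\theta<\theta_{n-1}$, the kernel $\bar P_\star$ with $k=n$ makes the bias correction vanish with probability tending to one. Iterating the first bound in (3.6) also gives $\mathbb E[(N-n)_+]\to0$. The chains meet after $(n\theta+o(1))T$ coupled sweeps. Since $n\theta_n\ge4/3$ for $n\ge2$, every such ratio $\theta<1$ costs at least a third more than the mixing time.

## 4 Illustration with Hebbian interactions

Let $\Xi$ be a $d\times p$ matrix with independent $\mathcal N(0,1/d)$ entries, whose columns are called patterns. Define
$$J=\Xi\Xi^\top/\|\Xi\|^2,$$
where $\|\cdot\|$ is the operator norm. Then $K$ is the parallel dynamics of Little (1974), with a Gaussian version of the Hebbian weights of Hopfield (1982). The kernel $P$ is the usual block Gibbs sampler of a restricted Boltzmann machine with weights $\beta J$.

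**Proposition 4.1.** *Suppose that $\alpha=p/d$ satisfies $\alpha\to0$ and $\alpha\log d\to\infty$. With probability tending to one, $J$ satisfies Assumptions 2.1–2.3 with*
$$\varepsilon=8\sqrt\alpha+4d^{-1/4},\qquad\kappa=\tfrac13\sqrt\alpha\,e^{-1/2-2/\alpha}.$$

Here $\varepsilon\to0$ and $\kappa=d^{-o(1)}$. Proposition 3.1 therefore applies for every fixed $\beta\in(0,1)$, on events whose probability tends to one. Its lower bounds cover couplings designed with full knowledge of $\Xi$.

## 5 Discussion

For these samplers, thinning makes fast meeting possible only when it covers half of the mixing time. Since (3.6) uses only Assumption 2.1, any ratio $\theta>1/2$ gives a bounded expected meeting time for every matrix satisfying that assumption with $\varepsilon\to0$. The Hebbian example shows that the constant $1/2$ cannot be lowered over this class.

The results have several limitations. We do not know how to sample from $\bar P_\star$ in polynomial time. We do not determine the exact behavior at $\theta=1/2$ or $\theta=\theta_n$, and our constants are too poor to give numerical guidance. The lower bounds concern couplings of $P^r$ as defined in Section 2.2. They do not cover couplings that look ahead over overlapping windows, other kernels for the same target, or debiasing methods that do not require chains to meet.

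It would be interesting to know whether the same thresholds hold for Glauber dynamics in the Sherrington–Kirkpatrick model. Our proof uses the gap in the spectrum of $J$, which that model lacks.

## A Proofs

### A.1 Gradient estimates

Assumption 2.1 is in force in Sections A.1–A.4, with $\varepsilon\le\eta/100$. The values of $c$ and $C$ may change from line to line.

Write $x^j$ for $x$ with coordinate $j$ flipped. For $f:\mathcal X\to\mathbb R$, define $\partial_jf(x)=x_j(f(x)-f(x^j))/2$ and $\nabla f=(\partial_jf)_j$. For a product measure $Q$, tensorization of the variance gives
$$\mathbb V_Q[f]\le Q(|\nabla f|^2),\qquad\mathbb V_Q[f]\le\sum_xQ(x)\sum_j\big(f(x^j)-f(x)\big)_+^2.\tag{A.1}$$

Put $F(u)=Q_u(f)$, $\sigma(u)^2=\mathbb V_{Q_u}[f]$ and $\sigma_\star(f)=\sup_u\sigma(u)$. The ordinary gradient $F'$ satisfies
$$F'(u)_i=\operatorname{sech}^2(u_i)\,Q_u(\partial_if),\qquad|F'(u)|\le\sigma(u).\tag{A.2}$$
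The inequality holds because $\xi\cdot F'(u)$ is the covariance of $f(Z)$ and $\xi\cdot Z$ for $Z\sim Q_u$.

For an external field $b\in\mathbb R^d$, let $K_b(x,\cdot)=Q_{\beta Jx+b}$. Flipping $x_j$ changes $\beta Jx+b$ by $w_j=-2\beta x_jJe_j$, where $e_j$ is the $j$-th basis vector. These vectors satisfy
$$|w_j|\le2\varepsilon,\qquad\sum_j(w_j\cdot\xi)^2\le4|\xi|^2,\qquad\Big|\sum_j\xi_jw_j\Big|^2\le4|\xi|^2\quad\text{for all }\xi\in\mathbb R^d.\tag{A.3}$$

The first lemma is a gradient bound in the spirit of Bakry and Émery (1985).

**Lemma A.1.** *With $u=\beta Jx+b$, we have $|\nabla K_bf(x)-\beta JF'(u)|\le100\,\varepsilon\,\sigma(u)$. In particular, $|\nabla K_bf(x)|\le\beta_+\sigma(u)$.*

*Proof.* Expand $f=\sum_S\hat f(S)\prod_{i\in S}\chi_i$, where $\chi_i=(z_i-\tanh u_i)\cosh u_i$. These products are orthonormal under $Q_u$, so $\sigma(u)^2=\sum_{S\ne\emptyset}\hat f(S)^2$. Taking expectations under $Q_{u+w}$ gives
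$$F(u+w)=\sum_S\hat f(S)\prod_{i\in S}\frac{\sinh(w\cdot e_i)}{\cosh(u_i+w\cdot e_i)}.$$
The function $\zeta\mapsto\sinh\zeta/\cosh(u_i+\zeta)$ vanishes at zero. On the complex unit disc it is analytic and bounded by $\sinh(1)/\cos(1)<3$, so its Taylor coefficients are at most $3$ in modulus.

A monomial in $w$ of degree $k\ge1$ and support $S$ therefore has a coefficient of modulus at most $3^k|\hat f(S)|$. There are at most $2^k$ such monomials for each $S$. Hence the degree-$k$ part of $F(u+w)$ can be written $\langle\mathsf T_k,w^{\otimes k}\rangle$, for a tensor with Hilbert–Schmidt norm $\|\mathsf T_k\|\le5^k\sigma(u)$.

Let $\mathsf T_k(w)$ denote contraction with $w$ in the first index. By (A.3),
$$\sum_j\langle\mathsf T_k,w_j^{\otimes k}\rangle^2\le(2\varepsilon)^{2k-2}\sum_j\|\mathsf T_k(w_j)\|^2\le4(2\varepsilon)^{2k-2}\|\mathsf T_k\|^2.$$
Now $\partial_jK_bf(x)=-x_j(F(u+w_j)-F(u))/2$, and its degree-one part is $\beta(JF'(u))_j$. The remaining parts form a vector of norm at most $\sum_{k\ge2}5^k(2\varepsilon)^{k-1}\sigma(u)\le100\varepsilon\sigma(u)$. The last claim follows from (A.2). ∎

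Let $A=1/(1-\beta_+^2)$. Let $\mathcal M$ be the set of distributions $\mu$ on $\mathcal X$ such that $\mathbb V_\mu[f]\le A\mu(|\nabla f|^2)$ for all $f$. It contains all product measures, including point masses.

**Lemma A.2.**

*(a) If $\mu\in\mathcal M$ and $\nu=\mu K_b$, then $\nu\in\mathcal M$, $\mathbb V_\nu[f]\le A\sigma_\star(f)^2$, and $\mathbb V_\mu[K_bf]\le\beta_+^2\mathbb V_\nu[f]$.*

*(b) For $t\ge1$, $|K^tf(x)-K^tf(y)|\le\beta_+^t\,|x-y|\,\sigma_\star(f)$.*

*(c) If $|\nabla f|\le G$ everywhere and $\mu$ is $K^t(x,\cdot)$ or $\pi$, then $\mu(f-\mu(f)\ge a)\le\exp(-a^2/(16AG^2))$ for all $a>0$.*

*Proof.* (a) Let $\bar\sigma^2=\sum_x\mu(x)\sigma(\beta Jx+b)^2$. Lemma A.1 gives $\mathbb V_\mu[K_bf]\le A\beta_+^2\bar\sigma^2=(A-1)\bar\sigma^2$. Since $\mathbb V_\nu[f]=\bar\sigma^2+\mathbb V_\mu[K_bf]$, we obtain $\mathbb V_\nu[f]\le A\bar\sigma^2$ and $\mathbb V_\mu[K_bf]\le(1-1/A)\mathbb V_\nu[f]$. Finally, $\bar\sigma^2$ is at most $\sigma_\star(f)^2$, and at most $\nu(|\nabla f|^2)$ by (A.1).

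(b) The case $t=1$ follows from (A.2). For larger $t$, iterate the bound $\sigma_\star(Kf)\le\max|\nabla Kf|\le\beta_+\sigma_\star(f)$.

(c) We use the following consequence of Theorem 2 of Boucheron et al. (2003). If $Q$ is a product measure and $\sum_j(f(x)-f(x^j))^2\le v$ everywhere, then $\log Q(e^{\lambda f})\le\lambda Q(f)+\lambda^2v$ for $\lambda\ge0$. By Lemma A.1 and (A.1), this applies to $K^sf$ with $v=4\beta_+^{2s}G^2$. Using it for $s=0,\ldots,t-1$ gives
$$\log K^t(e^{\lambda f})(x)\le\lambda K^tf(x)+4A\lambda^2G^2.$$
Letting $t\to\infty$ gives the same bound under $\pi$. Chernoff's inequality concludes the proof. ∎

### A.2 Proof of Proposition 3.2

Let $t=2r$, $\mu=K^t(x,\cdot)$ and $\nu=K^t(y,\cdot)$. Recall that $|x-y|=2(dD(x,y))^{1/2}$.

By Kantorovich–Rubinstein duality, $\mathbb E[D(X,Y)]$ is the supremum of $\mu(f)-\nu(f)$ over functions that are $1$-Lipschitz for $D$. Such functions have $|\partial_jf|\le1/(2d)$, hence $\sigma_\star(f)\le1/(2\sqrt d)$. Lemma A.2(b) gives (3.1).

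Indicator functions have $\sigma_\star\le1/2$, so the same lemma gives (3.2). Averaging over $y\sim\pi$ gives the bound on the distance to $\pi$.

For (3.3) we need to control very small probabilities.

**Lemma A.3.** *For nonempty $B\subseteq\mathcal X$, let $H(x)=-\log K(x,B)$ and $\varphi=(1+H)^{1/2}$. Then $\sigma_\star(\varphi)\le10$.*

*Proof.* We first recall a consequence of the coupling of Marton (1996); see also Samson (2000). If $Q=Q_u$, $\tilde Q$ is any distribution on $\mathcal X$, and $G$ is convex and differentiable on $\mathbb R^d$, then
$$Q(G)-\tilde Q(G)\le\big(8\,{\rm KL}(\tilde Q\|Q)\,Q(|G'|^2)\big)^{1/2}.\tag{A.4}$$
To see this, draw $Z\sim Q$ and $\tilde Z\sim\tilde Q$ one coordinate at a time, coupling the conditional distributions maximally. Let $\psi_i$ be the conditional density of $\tilde Z_i$ with respect to the law of $Z_i$. Then $\mathbb P(Z_i\ne\tilde Z_i\mid Z,\tilde Z_{<i})=(1-\psi_i(Z_i))_+$. Jensen's inequality, the bound $(1-\psi)_+^2\le2(\psi\log\psi-\psi+1)$ and the chain rule give
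$$\mathbb E\sum_i\mathbb P(Z_i\ne\tilde Z_i\mid Z)^2\le2\,{\rm KL}(\tilde Q\|Q).$$
By convexity, $G(Z)-G(\tilde Z)\le2\sum_i|G'(Z)_i|\mathbf 1(Z_i\ne\tilde Z_i)$. The Cauchy–Schwarz inequality now gives (A.4).

Fix $x$, and take $u=\beta Jx$ and $\tilde Q=Q(\cdot\mid B)$, so that ${\rm KL}(\tilde Q\|Q)=H(x)$. With $\Lambda(u)=\sum_i\log\cosh u_i$, the density of $K(x^j,\cdot)$ with respect to $Q$ is the convex function
$$\ell_j(z)=\exp\big(w_j\cdot z-\Lambda(u+w_j)+\Lambda(u)\big).$$
The Hessian of $\Lambda$ is at most the identity. Hence $Q(\ell_j^2)\le e^{|w_j|^2}\le2$ and $Q(\log\ell_j)\ge-|w_j|^2/2\ge-1/2$.

Apply (A.4) to $\sum_j\xi_j\ell_j$ and to $\sum_j\xi_j\log\ell_j$, where $\xi$ is a unit vector with nonnegative entries. By (A.3), $Q(|G'|^2)$ is at most $8$ and $4$ respectively. Maximizing over $\xi$ gives
$$\sum_j\big(1-\tilde Q(\ell_j)\big)_+^2\le64H(x),\qquad\sum_j\big(Q(\log\ell_j)-\tilde Q(\log\ell_j)\big)_+^2\le32H(x).$$

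Let $h_j=H(x^j)-H(x)=-\log\tilde Q(\ell_j)$. If $0\le h_j\le1$, then $h_j\le2(1-\tilde Q(\ell_j))$. If $h_j>1$, Jensen's inequality gives $h_j\le2h_j-1\le2(Q(\log\ell_j)-\tilde Q(\log\ell_j))$. Thus $\sum_j(h_j)_+^2\le384H(x)$.

Since $\varphi(x^j)-\varphi(x)\le h_j/(2\varphi(x))$, we obtain $\sum_j(\varphi(x^j)-\varphi(x))_+^2\le96$ for every $x$. The lemma follows from (A.1). ∎

To prove (3.3), take $B=\{z:\mu(z)\ge\nu(z)\}$, so that $\mathbb P(X=Y)=\nu(B)+1-\mu(B)$. We may assume that $\mu(B)\ge1/2$. Under $K^{t-1}(x,\cdot)$, the event $\{K(\cdot,B)\ge1/4\}$ then has probability at least $1/4$, and $\varphi\le2$ on that event.

As $t-1\ge1$, Lemma A.2(a) bounds the variance of $\varphi$ under this distribution by $100A$. It follows that $K^{t-1}\varphi(x)\le2+20\sqrt A$. By Lemma A.2(b),
$$K^{t-1}\varphi(y)\le a:=2+20\sqrt A+10\beta_+^{t-1}|x-y|.$$
Markov's inequality gives $\varphi\le2a$ with probability at least $1/2$ under $K^{t-1}(y,\cdot)$. Since $K(\cdot,B)=e^{1-\varphi^2}$, we conclude that $\nu(B)\ge e^{-4a^2}/2$. This is (3.3). ∎

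### A.3 Proof of Proposition 3.3

Write $m(\mu)$ for the mean vector of $\mu$. A *path of speed at most $L$* is a continuously differentiable family $(\mu_s)_{s\in[0,1]}$ in $\mathcal M$ such that
$$|\dot\mu_s(f)|\le L\,\mu_s(|\nabla f|^2)^{1/2}\quad\text{for all }s\text{ and }f.$$
The definition is modeled on dynamic formulations of transport distances (Benamou and Brenier, 2000; Maas, 2011). Taking $f$ linear shows that $|m(\mu_1)-m(\mu_0)|\le L$.

Put $C_1=100+\sqrt A$ and $q=\beta^2+2\eta$, and assume that $C_1\varepsilon\le\eta$. Our restriction on $\eta$ ensures that $q<\beta_-$.

**Lemma A.4.** *Let $(\mu_s)$ be a path of speed at most $L$, and let $v=J(m(\mu_1)-m(\mu_0))$. Then $\mu_0K$ and $\mu_1K$ are joined by a path of speed at most $\beta|v|+qL$. Moreover,*
$$|m(\mu_1K)-m(\mu_0K)-\beta Wv|\le C_1\varepsilon L$$
*for a diagonal matrix $W$ with $W_{ii}\ge e^{-\zeta_i}$, where $\zeta_i\ge0$ and*
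$$\sum_i\zeta_i\le\max\big(|m(\mu_0)|^2,|m(\mu_1)|^2\big)+A\varepsilon^2d.$$

*Proof.* Let $m_s=m(\mu_s)$ and $\bar m_s=(1-s)m_0+sm_1$. Define
$$b_s=\beta J(\bar m_s-m_s),\qquad U_s(x)=\beta Jx+b_s,\qquad\nu_s=\mu_sK_{b_s}.$$
Since $b_0=b_1=0$, the family $(\nu_s)$ joins $\mu_0K$ to $\mu_1K$. It lies in $\mathcal M$ by Lemma A.2(a).

Fix $s$ and $f$, and put $g=\mu_s(F'(U_s))$ and $R(x)=K_{b_s}f(x)-\beta g\cdot Jx$. Because $\dot b_s=\beta v-\beta J\dot m_s$,
$$\dot\nu_s(f)=\dot\mu_s(K_{b_s}f)+g\cdot\dot b_s=\dot\mu_s(R)+\beta\,g\cdot v.\tag{A.5}$$
Let $\Gamma=\nu_s(|\nabla f|^2)^{1/2}$. By (A.2), $|g|\le\Gamma$. By Lemma A.1 and (A.1),
$$\mu_s(|\nabla R|^2)^{1/2}\le\beta\Big(\sum_i\mathbb V_{\mu_s}[F'(U_s)_i]\Big)^{1/2}+100\varepsilon\Gamma.$$

By (A.2), $F'(U_s)_i=\phi_iG_i$, where $\phi_i=\operatorname{sech}^2U_{s,i}\in[0,1]$ and $G_i=K_{b_s}\partial_if$. Since $\operatorname{sech}^2$ is $1$-Lipschitz, $|\nabla\phi_i|\le\varepsilon$, and so $\mathbb V_{\mu_s}[\phi_i]\le A\varepsilon^2$. Lemma A.2(a) gives $\mathbb V_{\mu_s}[G_i]\le\beta_+^2\mathbb V_{\nu_s}[\partial_if]$, and $\mu_s(G_i)=\nu_s(\partial_if)$. We now use the decomposition
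$$\phi_iG_i-\mu_s(\phi_i)\mu_s(G_i)=\phi_i\big(G_i-\mu_s(G_i)\big)+\big(\phi_i-\mu_s(\phi_i)\big)\mu_s(G_i)$$
and Minkowski's inequality to obtain
$$\mu_s(|\nabla R|^2)^{1/2}\le\beta\beta_+\Big(\sum_i\mathbb V_{\nu_s}[\partial_if]\Big)^{1/2}+C_1\varepsilon\Gamma.\tag{A.6}$$
The right-hand side is at most $q\Gamma$. With (A.5), this proves the bound on the speed.

Next take $f(z)=\xi\cdot z$. The variances in (A.6) vanish, $\Gamma=|\xi|$, and $g_i=\mu_s(\phi_i)\xi_i$. Integrating (A.5) over $s$ gives the estimate on the means, with
$$W_{ii}=\int_0^1\mu_s(\operatorname{sech}^2U_{s,i})\,ds.$$
Since $\operatorname{sech}^2u\ge e^{-u^2}$, Jensen's inequality gives $W_{ii}\ge e^{-\zeta_i}$ with $\zeta_i=\int_0^1\mu_s(U_{s,i}^2)\,ds$. Under $\mu_s\in\mathcal M$, the vector $U_s$ has mean $\beta J\bar m_s$, and each coordinate has variance at most $A\varepsilon^2$. This bounds $\sum_i\zeta_i$. ∎

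**Lemma A.5.** *Under Assumptions 2.1–2.3 with $\varepsilon\le\varepsilon_0$, the vectors $\Delta_t=m(K^t(y,\cdot))-m(K^t(x,\cdot))$ satisfy*
$$|\Delta_t|_1\ge c\,\kappa\,\beta_-^t\sqrt d\,|x-y|\qquad\text{for all }t\ge1\text{ and }x,y\in\mathcal X.$$

*Proof.* Assume that $x\ne y$. Let $a_t=|J\Delta_t|$, and define
$$L_0=0,\qquad L_{t+1}=\beta a_t+qL_t.\tag{A.7}$$

*Step 1: a recursion for the means.* Let $u_s=\beta J((1-s)x+sy)$. By (A.2), the path $(Q_{u_s})$ joins $K(x,\cdot)$ to $K(y,\cdot)$ with speed at most $\beta a_0=L_1$. By Lemma A.4 and induction, $K^t(x,\cdot)$ and $K^t(y,\cdot)$ are joined by a path of speed at most $L_t$ for every $t\ge1$. In particular $|\Delta_t|\le L_t$ for $t\ge1$.

For $\mu\in\mathcal M$, the inequality $|\tanh u|\le|u|$ gives $|m(\mu K)|^2\le\beta^2(|m(\mu)|^2+A\varepsilon^2d)$. Hence $|m(K^t(x,\cdot))|^2\le(\beta^{2t}+C\varepsilon^2)d$, and likewise for $y$. Lemma A.4 now provides diagonal matrices $W_t$ such that
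$$|\Delta_{t+1}-\beta W_tJ\Delta_t|\le C_1\varepsilon L_t,\qquad(W_t)_{ii}\ge e^{-\zeta_{t,i}},\qquad\sum_i\zeta_{t,i}\le\omega_td,$$
where $\omega_t=\beta^{2t}+C\varepsilon^2$. These bounds also hold at $t=0$, with $(W_0)_{ii}=\int_0^1\operatorname{sech}^2u_{s,i}\,ds$ and $\zeta_{0,i}=\int_0^1u_{s,i}^2\,ds$.

*Step 2: the effect of $W_t$ on the range of $J$.* For $\delta\in(0,1)$, at most $\delta d$ indices have $\zeta_{t,i}>\omega_t/\delta$. Discarding them and using Assumption 2.2, we find for nonzero $v\in V$ that
$$|JW_tv|\ge(1-\varepsilon)\frac{v\cdot W_tv}{|v|}\ge\lambda_t|v|,$$
where
$$\lambda_t=\sup_{0<\delta<1}\,(1-\varepsilon)\,e^{-\omega_t/\delta}\big(1-(\varepsilon+4\delta^{1/4})^2\big).$$
Therefore
$$a_{t+1}\ge\beta\lambda_ta_t-C_1\varepsilon L_t.\tag{A.8}$$

There are constants $c_1\in(0,\beta_-)$, $t_0$ and $\varepsilon_1$, depending only on $\beta$ and $\eta$, such that for $\varepsilon\le\varepsilon_1$,
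$$\beta\lambda_t\ge2c_1\ \text{ for all }t,\qquad\beta\lambda_t\ge\beta-\eta/2\ \text{ for }t\ge t_0.$$
For the first bound, take $\delta=2^{-12}$ and use $\omega_t\le2$. For the second, choose $\delta$ small, and then $t_0$ large and $\varepsilon_1$ small.

*Step 3: the error stays proportional to the signal.* Let $\gamma_t=c_1$ for $t<t_0$, and $\gamma_t=\beta_-$ otherwise. Define $M_0=0$ and $M_{t+1}=(\beta+qM_t)/\gamma_t$. Since $q<\beta_-$, the number $M=\sup_tM_t$ is finite. It depends only on $\beta$ and $\eta$, so we may choose $\varepsilon_0\le\varepsilon_1$ with $C_1\varepsilon_0M\le\min(c_1,\eta/2)$.

Suppose that $L_t\le M_ta_t$, which is true at $t=0$. Then (A.8) gives $a_{t+1}\ge\gamma_ta_t$, and (A.7) gives
$$L_{t+1}\le(\beta+qM_t)a_t\le M_{t+1}a_{t+1}.$$
By induction and Assumption 2.3, for all $t\ge1$,
$$|\Delta_t|\le Ma_t,\qquad a_t\ge(c_1/\beta_-)^{t_0}\beta_-^t\,\kappa|x-y|.\tag{A.9}$$

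*Step 4: passage to the $\ell^1$ norm.* Let $v\in V$ be the unit vector along the orthogonal projection of $\Delta_t$ on $V$. At most $\delta d$ of its coordinates exceed $(\delta d)^{-1/2}$ in modulus. Treating these separately with Assumption 2.2, we get
$$a_t\le v\cdot\Delta_t\le(\varepsilon+4\delta^{1/4})Ma_t+(\delta d)^{-1/2}|\Delta_t|_1.$$
Choose $\delta$, and decrease $\varepsilon_0$, so that $(\varepsilon_0+4\delta^{1/4})M\le1/2$. Then $|\Delta_t|_1\ge\sqrt{\delta d}\,a_t/2$, and (A.9) completes the proof. ∎

We now prove (3.4), which is trivial if $x=y$. Take $t=2r$ and $f(z)=\operatorname{sign}(\Delta_t)\cdot z$, so that $|\nabla f|\le\sqrt d$. Under any coupling, $\mathbb E[f(Y)-f(X)]=|\Delta_t|_1$. Apply Lemma A.2(c) to $f(X)$ and to $-f(Y)$, with $a=|\Delta_t|_1/4$. Outside an event of probability at most $2\exp(-|\Delta_t|_1^2/(256Ad))$,
$$2d\,D(X,Y)=|Y-X|_1\ge f(Y)-f(X)\ge|\Delta_t|_1/2.$$
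Lemma A.5 states that $|\Delta_t|_1\ge cd\rho_-D(x,y)^{1/2}$, and (3.4) follows.

For the distance to $\pi$, take $y=-x$. By symmetry under $z\mapsto-z$, we have $\pi(f)=0$ and $K^tf(x)=-|\Delta_t|_1/2$. By Lemma A.2(c), the event $\{f\le-|\Delta_t|_1/4\}$ has probability at most $e^{-cd\rho_-^2}$ under $\pi$, and at least $1-e^{-cd\rho_-^2}$ under $K^t(x,\cdot)$. ∎

### A.4 Proof of Proposition 3.4

Let $D_j=D(X_{j+1},Y_j)$, so that $N=\inf\{j\ge0:D_j=0\}$.

*Lower bound.* Condition on $Y_0$ and on the state just before the last $K$-update producing $X_1$. Then $X_1\sim Q_u$ for some $u$ with $|u|_1\le\beta d$. Its coordinates differ from those of $Y_0$ independently, with probabilities at least $(1-|u_i|)/2$. Hoeffding's inequality gives
$$\mathbb P\big(D_0<(1-\beta)/4\big)\le\exp\big(-(1-\beta)^2d/8\big).$$
This bounds $\mathbb P(N=0)$.

With $c$ as in (3.4), put $c_2=\min(c^2,(1-\beta)/4)$ and $\delta_j=c_2\rho_-^{2-2^{1-j}}$. Then
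$$c\rho_-\delta_j^{1/2}\ge\delta_{j+1},\qquad\rho_-^2\delta_j=c_2\rho_-^{2/\theta_{j+1}}.$$
Given the past, the next pair is a coupling to which (3.4) applies. So, for $j<n$ and on $\{D_j\ge\delta_j\}$, the conditional probability that $D_{j+1}<\delta_{j+1}$ is at most
$$2\exp\big(-cc_2d\rho_-^{2/\theta_{j+1}}\big)\le2\exp\big(-cc_2d\rho_-^{2/\theta_n}\big).$$
If $N\le n$, then $D_j<\delta_j$ for some first index $j\le n$. A union bound over that index gives (3.5), after decreasing $c$.

*Upper bound.* By (3.1) and Jensen's inequality, $\mathbb E[D_{j+1}]\le\rho_+\mathbb E[D_j]^{1/2}$. Since $D_0\le1$, we get $\mathbb E[D_j]\le\rho_+^{2-2^{1-j}}$, and hence
$$\rho_+^2\,\mathbb E[D_{n-1}]\le\rho_+^{2/\theta_n}.$$
With (3.2) and Jensen's inequality, this gives the first bound in (3.6).

By Markov's inequality, $\rho_+^2D_{n-1}\le2\rho_+^{2/\theta_n}$ with probability at least $1/2$. By (3.3), the chains therefore meet within $n$ transitions with probability at least $(c/2)\exp(-2Cd\rho_+^{2/\theta_n})$. This holds from every starting pair, and comparison with a geometric variable gives the second bound. ∎

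### A.5 Proof of Proposition 3.1

For each fixed $\eta$, we have $\varepsilon\le\varepsilon_0$ for large $d$, so Propositions 3.2–3.4 apply. The kernel $\bar P_\star$ does not depend on $\eta$. Since $\beta^{4T}=1/d$ and $\kappa=d^{-o(1)}$,
$$\rho_\pm^2=d^{-\vartheta_\pm+o(1)},\qquad\vartheta_\pm=\theta\,\frac{\log\beta_\pm}{\log\beta}.$$
Both $\vartheta_+$ and $\vartheta_-$ tend to $\theta$ as $\eta\to0$.

(i) If $\theta>1$, choose $\eta$ with $\vartheta_+>1$, so that $d\rho_+^2\to0$. If $\theta<1$, choose $\eta$ with $\vartheta_-<1$, so that $d\rho_-^2\to\infty$. The last statements of Propositions 3.2 and 3.3 give the result.

(ii) Choose $\eta$ so that $d\rho_-^4\ge d^{1-2\theta-\gamma/2}$ for large $d$. Since $2/\theta_n<4$ for every $n$, the bound (3.5) with $n=\lceil\exp(d^{1-2\theta-\gamma})\rceil$ tends to zero. For the upper bound, fix $n$ large and $\eta$ small so that $1-\vartheta_+/\theta_n<1-2\theta+\gamma$, and apply (3.6).

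(iii) Choose $\eta$ with $\theta_n<\vartheta_+$ and $\vartheta_-<\theta_{n-1}$. Then $d\rho_+^{2/\theta_n}\to0$, so (3.6) gives $\mathbb P(N>n)\to0$ under $\bar P_\star$. If $n\ge2$, then $d\rho_-^{2/\theta_{n-1}}\to\infty$, so (3.5) gives $\mathbb P(N\le n-1)\to0$ under any couplings. If $n=1$, use the bound on $\mathbb P(N=0)$. ∎

### A.6 Proof of Proposition 4.1

We use Theorem II.13 of Davidson and Szarek (2001). For an $s\times p$ matrix with independent standard Normal entries and $a>0$, the largest singular value exceeds $\sqrt s+\sqrt p+a$ with probability at most $e^{-a^2/2}$. When $s\ge p$, the smallest is below $\sqrt s-\sqrt p-a$ with probability at most $e^{-a^2/2}$. We may assume that $\alpha\le1/64$.

*Eigenvalues.* With probability at least $1-2e^{-p/2}$, the singular values of $\Xi$ lie in $[1-2\sqrt\alpha,1+2\sqrt\alpha]\subseteq[3/4,5/4]$. The nonzero eigenvalues of $J$ then lie in $[1-8\sqrt\alpha,1]$.

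*Spread.* For a set $S$ of size $s=\delta d\ge1$, apply the bound on the largest singular value to the submatrix $\Xi_S$ of rows in $S$, with $a^2=2s\log(e/\delta)+2p$. There are at most $(e/\delta)^s$ sets of size $s$. With probability at least $1-de^{-p}$, all nonempty sets therefore satisfy
$$\|\Xi_S\|\le\sqrt\delta+\sqrt\alpha+\big(2\delta\log(e/\delta)+2\alpha\big)^{1/2}\le3\sqrt\alpha+3\delta^{1/4},$$
where we used $\log(e/\delta)\le2\delta^{-1/2}$. Every $v\in V$ has the form $\Xi w$ with $|w|\le4|v|/3$. Hence $|v_S|\le(4\sqrt\alpha+4\delta^{1/4})|v|$, and Assumption 2.2 holds.

*Columns.* Apply the last bound to $v=J^2e_j$ and $S=\{j\}$. This gives
$$|Je_j|^2=(J^2e_j)_j\le(4\sqrt\alpha+4d^{-1/4})|Je_j|,$$
and Assumption 2.1 holds.

*Disagreement vectors.* For fixed $v\ne0$, the variable $d|\Xi^\top v|^2/|v|^2$ has the $\chi^2_p$ distribution. Chernoff's bound gives $\mathbb P(\chi_p^2\le pa)\le(ea)^{p/2}$ for $a\in(0,1)$. Take $a=e^{-1-4/\alpha}$. With probability at least $1-3^de^{-2d}$, all $v\in\{-1,0,1\}^d$ satisfy $|\Xi^\top v|\ge\sqrt{\alpha a}\,|v|$. The bounds on the singular values give $|Jv|\ge|\Xi^\top v|/3$, and Assumption 2.3 holds.

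All the failure probabilities tend to zero because $p\gg d/\log d$. ∎
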